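\documentclass[11pt]{article}
\usepackage{times}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cl}{\mathscr{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Minimax learning rates for arbitrary decision boundaries\\ under margin and density bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
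\normalsize
Garc\'ia and Petersen proved lower bounds for noiseless classification under a geometric margin condition, for classes of decision boundaries that contain a grid of bumps. We prove matching upper and lower bounds for an arbitrary class of continuous boundaries and every margin exponent. Given a bound on the density of the data, the minimax risk is, up to a factor $\log^2 n$, the fixed point of a \emph{margin entropy}. If the density bound is dropped, or if the margin exponent is at least the dimension, a \emph{margin dimension} determines the risk up to constant factors. For smaller margin exponents the two quantities can differ polynomially: for Lipschitz boundaries in a Sobolev ball we find the exact rate, which has three regimes. We also obtain exact rates for H\"older, Barron and convex boundaries. Finally, we express the optimal exponent under Tsybakov noise through the noiseless one, for these four classes and, without a density bound, for every class.
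\end{abstract}

\section{Introduction}

Which property of a class of decision boundaries decides how fast it can be learned when few data points lie near the boundary? The main theorem of Garc\'ia and Petersen \cite{GP} gives one obstruction to fast learning: the class may contain all sums of many small bumps placed on a grid. This leaves open what happens for other classes, and whether the obstruction is the only one. We answer both questions by identifying a quantity that governs the rate of every class.

\subsection{Statistical framework}

Let $d\geq2$, $D:=d-1$ and $\X:=[0,1]^d$. We write $x=(z,x_d)$ with $z\in[0,1]^D$. Lebesgue measure is denoted by $\lambda$, and the uniform distribution on a set $E$ by $\lambda_E$. A \emph{classifier} is a Borel map $\X\to\{0,1\}$.

The sample is $S_n=((x_i,h(x_i)))_{i=1}^n$, where $h$ is an unknown classifier and the $x_i$ are independent with unknown law $\mu$. An \emph{algorithm} is a measurable map $A$ from samples to $L^2(\lambda)$, and its loss is $\norm{A(S_n)-h}_{L^2(\mu)}^2$. If $A(S_n)$ is a classifier, the loss equals $\mu(A(S_n)\neq h)$. All our upper bounds are attained by classifiers.

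\subsection{Conditions}

\begin{enumerate}[label=C\arabic*),ref=C\arabic*]
\item\label{C1} \emph{Horizon functions.} A class $\Cl$ of continuous functions $[0,1]^D\to[0,1]$ is given, and $h=h_b$ for some $b\in\Cl$, where $h_b(x):=\one_{b(z)\leq x_d}$. Let $\rho_b(x)$ be the Euclidean distance from $x$ to the graph of $b$. Then $\rho_b$ is $1$-Lipschitz, and $h_b$ is constant on every convex set on which $\rho_b>0$.

\item\label{C2} \emph{Room for the data.} There is $r\in(0,1]$ such that $\max_{\X}\rho_b\geq r$ for all $b\in\Cl$.

\item\label{C3} \emph{Geometric margin} (see \cite{SC}). For given $\gamma,C>0$, we have $\mu(\rho_b\leq\eps)\leq C\eps^\gamma$ for all $\eps>0$.

\item\label{C4} \emph{Density bound.} The measure $\mu$ has a bounded Lebesgue density, which is at most a given number $B$. The value $B=\infty$ is allowed.
\end{enumerate}

Condition~\ref{C2} asks for no regularity. If a pair $(b,\mu)$ satisfies \ref{C3} with a constant $C_0$, then $\max\rho_b\geq C_0^{-1/\gamma}$. So \ref{C2} holds as soon as all members of $\Cl$ can occur with a common margin constant. We assume throughout that
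\begin{equation}\label{standing}
C\geq(2/r)^\gamma\quad\text{and}\quad B\geq 2L,\qquad\text{where}\quad L:=\lceil2\sqrt d/r\rceil^d .
\end{equation}
A pair $(b,\mu)$ with $b\in\Cl$ is \emph{admissible} if it satisfies \ref{C3} and \ref{C4}. The minimax risk is
\[
\I_n=\I_n(\Cl):=\inf_A\ \sup_{(b,\mu)\text{ admissible}}\E\norm{A(S_n)-h_b}^2_{L^2(\mu)} .
\]

\begin{remark}\label{fixedC}
In \cite{GP} the supremum also runs over all $C$ and $B$, and the margin constant obtained for the hard distributions grows with $n$. Our lower bounds therefore hold for the risk of \cite{GP} as well. For upper bounds, $C$ has to be fixed. Otherwise the risk of each class in Section~\ref{classes} equals $1/4$ for all $n$; see Remark~\ref{quarter}.
\end{remark}

\subsection{Function classes}\label{classes}

Our examples consist of functions $b:[0,1]^D\to[0,1]$ and depend on a radius $R>0$.
\begin{itemize}
\item \textbf{H\"older functions.} For $\alpha\in(0,1]$, the class $\mathcal H_{\alpha,R}$ is defined by $|b(z)-b(z')|\leq R\norm{z-z'}_2^\alpha$.
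\item \textbf{Barron functions.} The class $\mathcal B_R$ consists of the functions $b(z)=c+\int_{\R^D}(e^{iz\cdot\xi}-1)F(\xi)\,d\xi$ with $|c|\leq R$ and $\int\norm{\xi}_1|F(\xi)|\,d\xi\leq R$.
\item \textbf{Convex-Lipschitz functions.} The class $\mathcal C_R$ consists of the convex members of $\mathcal H_{1,R}$.
\item \textbf{Sobolev-Lipschitz functions.} For an integer $s\geq2$ and $1\leq\tau<D/s$, the class $\mathcal W^{s,\tau}_R$ consists of the $b\in\mathcal H_{1,R}\cap W^{s,\tau}((0,1)^D)$ whose weak derivatives of order $s$ have $L^\tau$ norm at most $R$.
\end{itemize}
The last three classes lie in $\mathcal H_{1,R}$, and we put $\alpha:=1$ for them. For $b\in\mathcal H_{\alpha,R}$, comparing $x$ with a nearest point of the graph and using $\rho_b\leq1$ gives
\begin{equation}\label{vertical}
\rho_b(x)\leq|x_d-b(z)|\leq(1+R)\rho_b(x)^\alpha .
\end{equation}
Hence all four classes satisfy \ref{C2} with $r=(2+2R)^{-1/\alpha}$, and we use this value for them.

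\subsection{Previous works and our contribution}

The closest earlier result is the main theorem of \cite{GP}. Suppose that $\Cl$ contains an $\alpha$-H\"older baseline plus any selection of bumps of height $a\lesssim M^{-\alpha}$ from a grid of about $M^D$ cells. If $\gamma\geq\alpha$ and $na^{\gamma/\alpha}\lesssim M^D$, that theorem bounds the risk below by a multiple of $a^{\gamma/\alpha}$. It yields the lower bounds $n^{-\gamma/(\gamma+p)}$ with $p=d-1$, $p=2(d-1)/(d+1)$ and $p=(d-1)/2$ for H\"older, Barron and convex boundaries. The upper bounds compared with these in \cite{GP} have logarithmic factors and the exponents $p=(d-1)/\alpha$ for H\"older boundaries \cite{KOK} and $p=2$ for Barron boundaries \cite{GPup}. Without a margin, rates for general horizon classes were related to Kolmogorov entropy in \cite{PV}, building on \cite{YB}.

Our contribution is the following.
\begin{itemize}[leftmargin=*]
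\item Theorem~\ref{main} determines $\I_n$ up to $\log^2n$ for every class, every $\gamma>0$ and all $C,B$ as in \eqref{standing}. It needs neither bumps nor H\"older continuity.
\item Theorem~\ref{exact} removes the logarithms when $B=\infty$ or $\gamma\geq d$. For $B=\infty$ the multiplicative constants are absolute.
\item Corollary~\ref{coro} gives exact rates with fixed $C$ and $B$. The three exponents of \cite{GP} are optimal. For $\mathcal W^{s,\tau}_R$, however, a full grid of bumps is not the worst case once $\gamma>1$. Fat-shattering dimension does not give the rate either: it predicts a polynomially slower one for $\mathcal H_{\alpha,R}$ with $\alpha<1$, and for $\mathcal W_R^{s,\tau}$ with $\gamma<1+(s-1)\tau$.
\item Theorem~\ref{noise} treats label noise, which is left open in \cite{GP}. For H\"older boundaries and Tsybakov exponent $q$, the upper bound of \cite[Theorem 3.4]{KOK} has exponent $\frac{\alpha\gamma(q+1)}{\alpha\gamma(q+2)+(d-1)(q+1)}$. We show that for horizon functions the optimal exponent is strictly larger, even when $\alpha=1$.
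\end{itemize}

Several ideas come from PAC learning. A classifier with a margin is a partial concept in the sense of \cite{AHHM}. Our margin entropy is a Lebesgue-measure version of the approximate disambiguations of \cite{AHMW}, whose size is bounded there by means of the VC dimension. Under a density bound the VC dimension is too large, and the main step of this paper is to bound the entropy by the minimax risk itself. Extracting a cover from a learner goes back to \cite{BI}; see also \cite{HKLM}. We combine this with Nisan's proof of the hard-core lemma \cite{Imp}.

The algorithm of Theorem~\ref{exact} extends the one-inclusion rules of \cite{HLW,Long} to nested families of partial concepts. The recent optimal agnostic bounds do not give it directly: \cite{MQZ} concerns total concepts, and the bound of \cite{Zou} for partial concepts has a remainder of order $n^{-1/2}$.

\section{Main results}

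We use two measures of the size of $\Cl$.

\begin{defi}
Let $\eps>0$ and $\delta\geq0$.
\begin{itemize}
\item \textbf{Margin entropy.} A set $\G$ of classifiers is an \emph{$(\eps,\delta)$-cover} of $\Cl$ if for every $b\in\Cl$ there is $g\in\G$ with
\[
\lambda\big(\{g\neq h_b\}\cap\{\rho_b>\eps\}\big)\leq\delta .
\]
Let $H(\eps,\delta)$ be the least value of $\ln|\G|$ over all such covers.
\item \textbf{Margin dimension.} Points $x_1,\dots,x_m\in\X$ are \emph{$\eps$-shattered} if for every $\theta\in\{0,1\}^m$ there is $b\in\Cl$ with $h_b(x_j)=\theta_j$ and $\rho_b(x_j)>\eps$ for all $j$. Let $V(\eps)$ be the largest such $m$.
\end{itemize}
With $\eps_t:=(t/C)^{1/\gamma}$ and $t/\infty:=0$, the associated fixed points are
\[
\Delta_n:=\inf\{t>0: H(\eps_t,t/B)\leq nt\},\qquad \Psi_n:=\inf\{t>0: V(\eps_t)\leq nt\}.
\]
\end{defi}

Both $H$ and $V$ are nonincreasing in their arguments. They are finite: on a grid of cubes of diameter at most $\eps$, the cellwise constant classifiers form an $(\eps,0)$-cover, and each cell contains at most one point of an $\eps$-shattered set. In particular $\Delta_n,\Psi_n\to0$.

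\begin{theo}\label{main}
Assume \ref{C1}--\ref{C4} and \eqref{standing}. There is $K=K(d,\gamma,r)$ such that, for all $n\in\mathbb N$,
\begin{equation}\label{eqmain}
\frac{\min\{\Delta_n,1\}}{K\ln^2(enC)}-\frac1n\ \leq\ \I_n\ \leq\ 6\Delta_n .
\end{equation}
If $\Cl$ is infinite, the learning exponent $\beta:=\liminf_{n\to\infty}\frac{\ln(1/\I_n)}{\ln n}$ is
\begin{equation}\label{eqbeta}
\beta=\frac1{1+\sigma},\qquad\text{where}\quad\sigma:=\limsup_{t\to0}\frac{\ln(1+H(\eps_t,t/B))}{\ln(1/t)} .
\end{equation}
\end{theo}

The proof of the lower bound constructs no hard family of boundaries. We start from an algorithm with small risk and run it on artificial data that do not depend on $b$. This produces a short list of classifiers with the following property: for every $b$, and every sufficiently spread-out distribution away from the graph of $b$, some member of the list has error at most $1/4$. By von Neumann's minimax theorem, majority votes of few members then form a cover (Lemma~\ref{cover}).

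When the density bound plays no role, the logarithms can be removed.

\begin{theo}\label{exact}
Under \ref{C1}, there is an algorithm depending only on $\Cl$ and $n$ such that, for every $b\in\Cl$ and every $\mu$ with a density,
\begin{equation}\label{oracle}
\E\,\mu(A(S_n)\neq h_b)\leq1409\,\inf_{\eps>0}\Big(\mu(\rho_b\leq\eps)+\frac{V(\eps)}n\Big).
\end{equation}
Under the assumptions of Theorem~\ref{main} with $B=\infty$,
\begin{equation}\label{eqexact}
\frac{\min\{\Psi_n,1\}}{64}-\frac{\ln(2L)}{8n}\ \leq\ \I_n\ \leq\ 2818\,\Psi_n .
\end{equation}
If $B<\infty$ and $\gamma\geq d$, then \eqref{eqexact} holds with its left side multiplied by $c_0:=\min\{2^{-\gamma},(2\sqrt d)^{-d}B/C\}$.
\end{theo}

Next we allow noisy labels. Fix $q\in(0,\infty)$ and $C'\geq1$. Let $(b,\mu)$ be admissible, and draw the labels with $\mathbb P(y=1\mid x)=\eta(x)$, where
\begin{equation}\label{tsy}
(2\eta-1)(2h_b-1)\geq0\quad\text{and}\quad\mu(|2\eta-1|\leq u)\leq C'u^q\quad\text{for all }u>0 .
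\end{equation}
This is the noise condition of \cite{MT,Tsy04}. The excess risk of a classifier $g$ is $\mathcal E(g):=\int_{\{g\neq h_b\}}|2\eta-1|\,d\mu$. Let $\J_n$ be the minimax expected excess risk over all such triples $(b,\mu,\eta)$, for algorithms that return classifiers.

\begin{theo}\label{noise}
Under the assumptions of Theorem~\ref{main}, let $\Cl$ be infinite and put $\beta_q:=\liminf_{n\to\infty}\frac{\ln(1/\J_n)}{\ln n}$. Then
\begin{equation}\label{eqnoise}
\min\Big\{\beta,\ \frac{(q+1)\beta}{q+2\beta}\Big\}\ \leq\ \beta_q\ \leq\ \beta .
\end{equation}
The first inequality is an equality if $B=\infty$, if $\gamma\geq d$, or if $\beta\leq1/2$.
\end{theo}

For the classes of Section~\ref{classes} we obtain explicit rates.

\begin{coro}\label{coro}
Let $\gamma>0$, let $C$ and $B<\infty$ satisfy \eqref{standing}, and put $\bar\gamma:=\max\{\gamma,\alpha\}$. Then
\[
\I_n\asymp n^{-\frac{\bar\gamma}{\bar\gamma+p}}
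\qquad\text{and}\qquad
\J_n=n^{-\min\left\{\frac{\bar\gamma}{\bar\gamma+p},\ \frac{\bar\gamma(q+1)}{\bar\gamma(q+2)+qp}\right\}+o(1)},
\]
with constants independent of $n$ and with the following values of $p$.
\begin{enumerate}[label=\roman*)]
\item For $\mathcal H_{\alpha,R}$, $\ p=d-1$.
\item For $\mathcal B_R$, $\ p=2(d-1)/(d+1)$.
\item For $\mathcal C_R$, $\ p=(d-1)/2$.
\item For $\mathcal W^{s,\tau}_R$,
\[
p=\frac{d-1}s+\kappa\Big(\frac{d-1}{s\tau}-1\Big),\qquad\text{where}\quad\kappa:=\min\{\bar\gamma-1,\ (s-1)\tau\}.
\]
\end{enumerate}
\end{coro}

Item iv) has three regimes. For $\gamma\leq1$ the margin condition has no effect. For $\gamma\geq1+(s-1)\tau$ the density bound has no effect on the exponent. In between, the hardest boundaries are sparse sums of narrow bumps, whose total volume is just large enough to carry the mass that the margin allows. In this range $p$ increases linearly with $\gamma$, whereas a full grid of bumps of a fixed shape gives only $p=(d-1)/s$. The proof of item i) shows that the upper bound $n^{-\gamma/(\gamma+d-1)}$ holds for the class of all continuous boundaries, even with $B=\infty$.

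\begin{remark}
The proofs of \eqref{eqmain}, \eqref{oracle} and \eqref{eqexact} use horizon functions only through the two properties at the end of \ref{C1}. These inequalities therefore hold for any class of Borel decision regions satisfying \ref{C2}, with $\rho$ the distance to the boundary of the region in $\X$. For $B=\infty$, the proof of \eqref{eqexact} also allows any increasing bijection $\Phi$ of $[0,\infty)$ with $\Phi(r/2)\geq1$ in place of $\eps\mapsto C\eps^\gamma$. One then takes $\eps_t=\Phi^{-1}(t)$.
\end{remark}

\begin{remark}
The results have the following limitations.
\begin{enumerate}
\item We do not know the best power of the logarithm in \eqref{eqmain}. It is at least one. Indeed, for the class of constant functions we have $V\leq1$, so $\I_n\lesssim1/n$. But two constants that differ by more than $2\eps+2\delta$ cannot share an element of a cover, so $\Delta_n\gtrsim(\ln n)/n$.
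\item If $B<\infty$, $\gamma<d$ and $\beta>1/2$, we determine $\beta_q$ only for the classes of Corollary~\ref{coro}.
\item The algorithms are not claimed to be computationally efficient.
\end{enumerate}
\end{remark}

\appendix

\section{Auxiliary results}

We first fix a place where surplus probability mass can be put without revealing anything about $b$. Cut $\X$ into $L$ congruent cubes; their diameter is at most $r/2$. By \ref{C2}, for each $b\in\Cl$ one of these cubes $Q_0$ satisfies $\rho_b\geq r/2$ on $Q_0$, and $h_b$ has a constant value $y_0$ there. A subclass of $\Cl$ is \emph{anchored} if the same pair $(Q_0,y_0)$ works for all its members. Thus $\Cl$ is a union of at most $2L$ anchored subclasses.

\begin{lem}\label{mix}
Let $b$ belong to a subclass anchored at $Q_0$. Let $\nu$ be a probability measure on $\{\rho_b>\eps\}$ with a bounded density $f$. If $0<t\leq\min\{1,C\eps^\gamma\}$ and $tf\leq B/2$, then $(b,\,t\nu+(1-t)\lambda_{Q_0})$ is admissible.
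\end{lem}

\begin{proof}
The density is at most $B/2+L\leq B$. For $u\geq r/2$ we have $Cu^\gamma\geq1$. For $u<r/2$, the mass of $\{\rho_b\leq u\}$ is at most $t\one_{u>\eps}\leq Cu^\gamma$.
\end{proof}

The next lemma, which turns an algorithm into a cover, is the main step.

\begin{lem}\label{cover}
Let $\Cl'\subset\Cl$ be anchored. Let $\eps>0$, $\delta\in(0,1/2]$ and $0<t\leq\min\{1,C\eps^\gamma,B\delta/2\}$, and suppose that $\I_n<t/64$. Partition $\X$ into $N:=\lceil\sqrt d/\eps\rceil^d$ congruent cubic cells. Then there is a set $\G$ of classifiers with
\[
\ln|\G|\leq\lceil8\ln(1/\delta)\rceil\,\big(2nt\ln(2/\delta)+\ln(13N)\big)
\]
and the following property. For every $b\in\Cl'$ there is $g\in\G$ such that $\{g\neq h_b\}\cap\{\rho_b>2\eps\}$ is contained in a union of cells of total measure at most $2\delta$.
\end{lem}

\begin{proof}
Call a cell \emph{good for $b$} if $\rho_b>\eps$ on it. The classifier $h_b$ is constant on each good cell. Since cells have diameter at most $\eps$, the good cells cover $\{\rho_b>2\eps\}$. A \emph{test for $b$} is a probability measure $\nu$ on the union of the good cells whose density is cellwise constant and at most $1/\delta$.

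\emph{Step 1: the algorithm does well on every test.} Fix an algorithm $A$ with worst-case risk at most $t/64$. For a sample $S$, let $g_S$ equal $1$ on the cells where the mean of $A(S)$ is at least $1/2$, and $0$ on the others. Let $b\in\Cl'$ and let $\nu$ be a test for $b$. By Lemma~\ref{mix}, $b$ and $\mu:=t\nu+(1-t)\lambda_{Q_0}$ form an admissible pair. Let $P$ be the law of one labelled observation from this pair. On a good cell where $g_S\neq h_b$, the mean of $|A(S)-h_b|^2$ is at least $1/4$. Hence $\E\,\nu(g_S\neq h_b)\leq1/16$ under $P^{\otimes n}$. By Markov's inequality, the event
\[
Z:=\{S:\ \nu(g_S\neq h_b)\leq1/8\}
\]
has $P^{\otimes n}(Z)\geq1/2$.

\emph{Step 2: artificial data.} Let $P_0$ be the law of the following observation. With probability $t$, draw a uniform point of $\X$ and label it by a fair coin. Otherwise, draw a uniform point of $Q_0$ and label it $y_0$. This law depends on neither $b$ nor $\nu$. The second components of the mixtures $P$ and $P_0$ coincide, and the likelihood ratio of their first components is at most $2/\delta$. Joint convexity of the Kullback--Leibler divergence gives $\mathrm{KL}(P\|P_0)\leq t\ln(2/\delta)$. By the data processing inequality,
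\[
\tfrac12\ln\frac1{P_0^{\otimes n}(Z)}-\ln2\ \leq\ \mathrm{KL}(P^{\otimes n}\|P_0^{\otimes n})\ \leq\ nt\ln(2/\delta).
\]
Therefore $P_0^{\otimes n}(Z)\geq\pi_0:=\frac14\exp(-2nt\ln(2/\delta))$.

\emph{Step 3: one list for all tests.} To a pair $(b,\nu)$ as above attach the vector $w\in\R^N$ whose entry at a cell $Q$ is $\int_Q(2h_b-1)\,d\nu$. Then $\norm{w}_1=1$, and every cellwise constant classifier $g$ satisfies
\begin{equation}\label{linear}
\nu(g\neq h_b)=\tfrac12\big(1-\langle2g-1,w\rangle\big).
\end{equation}
By the usual volume comparison, the set of all these vectors contains a $1/4$-net in $\ell^1$ with at most $9^N$ elements. Draw $\lceil3N/\pi_0\rceil$ independent samples $S$ from $P_0^{\otimes n}$, and let $\G_0$ be the set of the resulting $g_S$. For a fixed element of the net, the probability that no member of $\G_0$ has error at most $1/8$ is at most $e^{-3N}$. Since $9^Ne^{-3N}<1$, some realization of $\G_0$ serves the whole net. We fix it. By \eqref{linear},
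\begin{equation}\label{weak}
\min_{g\in\G_0}\nu(g\neq h_b)\leq1/4\quad\text{for every $b\in\Cl'$ and every test $\nu$ for $b$.}
\end{equation}
Moreover, $\ln|\G_0|\leq2nt\ln(2/\delta)+\ln(13N)$.

\emph{Step 4: majority votes.} Put $T:=\lceil8\ln(1/\delta)\rceil$. Let $\G$ be the set of majority votes of $T$ members of $\G_0$, with repetitions allowed and ties resolved to $0$. It has the required size.

Fix $b\in\Cl'$. If its good cells have total measure less than $\delta$, any $g\in\G$ will do. Otherwise the tests for $b$ form a nonempty compact convex set. By \eqref{weak} and von Neumann's minimax theorem, there is a distribution $\omega$ on $\G_0$ such that $e(x):=\omega\{g:g(x)\neq h_b(x)\}$ satisfies $\int e\,d\nu\leq1/4$ for every test $\nu$. The good cells on which $e>1/4$ have total measure less than $\delta$, since otherwise the uniform distribution on them would be a test. On each remaining good cell, Hoeffding's inequality shows that the majority of $T$ independent draws from $\omega$ is wrong with probability at most $e^{-T/8}\leq\delta$. So the expected measure of the good cells on which the majority is wrong is at most $2\delta$, and some $g\in\G$ does at least as well.
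\end{proof}

For lower bounds without logarithms we use Assouad's method with a marginal that does not depend on the hypothesis, as in \cite{EHKV}.

\begin{lem}\label{assouad}
Let $\{b_\theta:\theta\in\{0,1\}^m\}\subset\Cl$ be anchored, with $m\geq1$. Let $E_1,\dots,E_m$ be Borel sets of measure at least $v/m>0$ each. Suppose that $h_{b_\theta}=\theta_j$ and $\rho_{b_\theta}>\eps$ on $E_j$, for all $\theta$ and $j$. Then
\[
\I_n\geq\frac1{16}\min\Big\{C\eps^\gamma,Bv,\frac mn,1\Big\},\qquad
\J_n\geq\frac1{16}\Big(\frac12\min\Big\{C\eps^\gamma,Bv,\Big(\frac mn\Big)^{\frac q{q+2}},1\Big\}\Big)^{\frac{q+1}q}.
\]
\end{lem}

\begin{proof}
The hypotheses force $E_1,\dots,E_m$ and $Q_0$ to be disjoint. In each of the two cases let $t$ be half of the minimum displayed, and put $\mu:=\frac tm\sum_j\lambda_{E_j}+(1-t)\lambda_{Q_0}$. By Lemma~\ref{mix}, all pairs $(b_\theta,\mu)$ are admissible. Let $P_\theta$ be the law of the sample. Below, $\theta'$ differs from $\theta$ only in coordinate $j$.

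Without noise, $\int\min\{dP_\theta,dP_{\theta'}\}=(1-t/m)^n\geq1/2$. For any output $f$, the losses on $E_j$ under $\theta$ and $\theta'$ add up to $\int_{E_j}(f^2+(1-f)^2)\,d\mu\geq t/(2m)$. Averaging over $\theta$ and summing over $j$ gives $\I_n\geq m\cdot\frac12\cdot\frac12\cdot\frac t{2m}=t/8$.

With noise, put $u:=t^{1/q}$. Let the label be $y_0$ on $Q_0$, and let it be $\theta_j$ with probability $(1+u)/2$ on $E_j$. Then \eqref{tsy} holds, and $ntu^2\leq m/2$. The Hellinger affinity of single observations under $\theta$ and $\theta'$ is $1-\frac tm(1-\sqrt{1-u^2})\geq1-tu^2/m$. Le Cam's inequality \cite[Lemma 2.3]{Tsy09} gives
\[
\int\min\{dP_\theta,dP_{\theta'}\}\geq\tfrac12(1-tu^2/m)^{2n}\geq\tfrac18 .
\]
The two excess risks of any classifier on $E_j$ add up to $tu/m$. Hence $\J_n\geq tu/16$.
\end{proof}

If $\Cl$ is infinite, some anchored subclass contains two different functions. Applying Lemma~\ref{assouad} with $m=1$ to a small ball between their graphs gives
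\begin{equation}\label{oneovern}
\I_n\gtrsim1/n .
\end{equation}

\begin{remark}\label{quarter}
Suppose that $C$ and $B$ may depend on the pair and that $V(\eps)\to\infty$ as $\eps\to0$. In the proof above we may then take $t=1$ and let the $E_j$ be small neighbourhoods of arbitrarily many shattered points. The risk is at least $\frac14(1-1/m)^n$ for every $m$, and the constant output $1/2$ has risk $1/4$. This proves the claim in Remark~\ref{fixedC}.
\end{remark}

The last lemma provides the algorithm of Theorem~\ref{exact}. We regard $\{0,1\}^m$ as a graph in which vectors at Hamming distance one are adjacent, and we use three standard facts.
\begin{enumerate}[label=F\arabic*),ref=F\arabic*]
\item\label{F1} A set $U\subset\{0,1\}^m$ of VC dimension at most $k$ spans at most $k|U|$ edges \cite{HLW}.
\item\label{F2} Let $c$ assign nonnegative integers to the vertices of a finite graph. If every vertex set $U$ spans at most $\sum_{y\in U}c(y)$ edges, then some orientation has out-degree at most $c(y)$ at every $y$. This is Hall's theorem.
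\item\label{F3} A subset of $\{0,1\}^m$ of VC dimension at most $k\leq m$ has at most $\sum_{i\leq k}\binom mi$ elements (Sauer's lemma). This sum is at most $(em/k)^k$ for $k\geq1$, and at most $2^me^{-m/8}$ for $k\leq m/4$.
\end{enumerate}
A \emph{partial classifier} is a map $g:\X\to\{0,1,*\}$ such that $g^{-1}(0)$ and $g^{-1}(1)$ are open in $\X$. A family of them shatters a set if it realizes all $\{0,1\}$-labellings of that set. The value $*$ always counts as an error.

\begin{lem}\label{oig}
Let $\G_0\subset\G_1\subset\cdots$ be families of partial classifiers such that $\G_k$ has VC dimension at most $k$. There is an algorithm such that, for every classifier $h$ and every $\mu$ with a density,
\[
\E\,\mu(A(S_n)\neq h)\leq1409\inf_{k\geq0,\ g\in\G_k}\Big(\mu(g\neq h)+\frac kn\Big).
\]
\end{lem}

\begin{proof}
We may add the constant $*$ to every $\G_k$. Given $n+1$ points $x_1,\dots,x_{n+1}$, define the cost of $y\in\{0,1\}^{n+1}$ by
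\[
c(y):=\min_{k\geq0,\ g\in\G_k}\big(k+\#\{i:g(x_i)\neq y_i\}\big)\in\{0,\dots,n+1\}.
\]
The costs of adjacent vertices differ by at most one. At most one vertex has cost zero, since $\G_0$ shatters no point.

\emph{Step 1: for $k\geq1$, the set $\{c\leq k\}$ has VC dimension less than $352k$.} Suppose that it shatters a set $T$ of $m\geq352k$ coordinates, and put $\ell:=8k$. For $J\subset T$ with $|J|=\ell+1$, let $U_J\subset\{0,1\}^J$ be the set of labellings realized by $\G_k$. By \ref{F1} and \ref{F2}, we can orient the edges within $U_J$ with out-degrees at most $k$.

For $I\subset T$ with $|I|=\ell$ and $a\in\{0,1\}^I$, define $v(I,a)\in\{0,1\}^T$ as follows. On $I$ it equals $a$. At $j\notin I$, consider the extensions of $a$ that lie in $U_{I\cup\{j\}}$. If there are two, use the value at $j$ of the head of the edge between them. If there is one, use its value. If there is none, use $0$.

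Let $y\in\{0,1\}^T$. Some member of $\G_k$ agrees with $y$ on a set $G\subset T$ with $|G|\geq m-k$. For every $J\subset G$ of size $\ell+1$, the number of $j\in J$ with $v(J\setminus\{j\},y|_{J\setminus\{j\}})_j\neq y_j$ is the out-degree of $y|_J$, hence at most $k$. By averaging, there is $I\subset G$ such that $v(I,y|_I)$ differs from $y$ in at most $km/(\ell+1)\leq m/8$ coordinates of $G$. In total it differs from $y$ in at most $m/8+k\leq m/4$ coordinates.

So $\{0,1\}^T$ is covered by at most $(2em/\ell)^\ell$ Hamming balls of radius $m/4$. By \ref{F3}, the ratio $u:=m/\ell$ satisfies $u\leq8\ln(2eu)$. This is false for $u\geq44$, a contradiction.

\emph{Step 2: orienting the cube.} Let $U\subset\{0,1\}^{n+1}$. At most $\sum_{y\in U}c(y)$ edges within $U$ meet a vertex of cost zero. Every other edge lies within one of the sets $U^{(j)}:=\{y\in U:2^j\leq c(y)\leq2^{j+1}\}$, $j\geq0$. By Step 1 and \ref{F1}, the number of these edges is at most
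\[
\sum_j352\cdot2^{j+1}|U^{(j)}|\leq1408\sum_{y\in U}c(y).
\]
By \ref{F2}, the whole cube has an orientation with out-degree at most $1409\,c(y)$ at every $y$.

\emph{Step 3: prediction.} Given the sample and a query point, sort the $n+1$ points lexicographically. Take the first orientation, in a fixed enumeration, with the property of Step 2. The $n$ known labels determine an edge, and we predict according to its head. For fixed $y$ and $k$, the condition $c(y)\leq k$ is open in the points, so this rule is Borel.

If the query point has law $\mu$, then the $n+1$ points are exchangeable and almost surely distinct. The probability of an error is therefore the expected out-degree of the true labelling $y$, divided by $n+1$. Finally, $\E\,c(y)\leq k+(n+1)\mu(g\neq h)$ for every $g\in\G_k$.
\end{proof}

\section{Proof of Theorem~\ref{main}}

\emph{Upper bound.} If $\G$ is an $(\eps_t,t/B)$-cover and $(b,\mu)$ is admissible, then \ref{C3} and \ref{C4} give
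\begin{equation}\label{approx}
\min_{g\in\G}\mu(g\neq h_b)\leq2t .
\end{equation}
Let $t>\Delta_n$ and choose such a cover with $\ln|\G|\leq nt$. Write $e_g:=\mu(g\neq h_b)$, let $Z_g$ be the number of errors of $g$ on the sample, and let $\hat g$ minimize $Z_g$ over $\G$. We have $\E e^{-Z_g}=(1-(1-e^{-1})e_g)^n\leq e^{-ne_g/2}$. By Jensen's inequality,
\[
\E\big[ne_{\hat g}/2-Z_{\hat g}\big]\leq\ln\sum_{g\in\G}\E e^{ne_g/2-Z_g}\leq\ln|\G|\leq nt .
\]
By \eqref{approx}, $\E Z_{\hat g}\leq2nt$. Hence $\E e_{\hat g}\leq6t$.

\emph{Lower bound.} Put $t:=64\,\I_n+1/n$. It suffices to show $\min\{\Delta_n,1\}\leq K't\ln^2(enC)$ with $K'=K'(d,\gamma,r)$, so we may assume $t\leq1/2$. Apply Lemma~\ref{cover} to each anchored subclass, with
\[
\eps:=\eps_t\qquad\text{and}\qquad\delta:=\max\{2t/B,\ 1/(4N)\}.
\]
If $\delta=1/(4N)$, a union of cells of measure at most $2\delta$ is empty. In either case the exceptional set has measure at most $4t/B$. Since $(nC)^{-1/\gamma}\leq\eps\leq1$, both $\ln(2/\delta)$ and $\ln(13N)$ are at most a constant times $\ln(enC)$. Taking the union of the at most $2L$ covers and using $nt\geq1$, we obtain
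\[
H(2\eps_t,4t/B)\leq K_1\,nt\ln^2(enC),\qquad K_1=K_1(d,\gamma,r).
\]
Let $t':=\max\{K_1,2^\gamma,4\}\,t\ln^2(enC)$. Then $\eps_{t'}\geq2\eps_t$ and $t'\geq4t$, so $H(\eps_{t'},t'/B)\leq nt'$. Thus $\Delta_n\leq t'$, which proves \eqref{eqmain}.

\emph{The exponent.} Let $F:(0,\infty)\to[0,\infty)$ be nonincreasing, let $t_n:=\inf\{t>0:F(t)\leq nt\}$, and let $\varsigma\geq0$. Then
\begin{equation}\label{fixedpoint}
F(t)=O(t^{-\varsigma})\ \text{ as }t\to0\quad\Longleftrightarrow\quad t_n=O(n^{-1/(1+\varsigma)}).
\end{equation}
The forward implication follows by substitution. Conversely, suppose that $t_n<Kn^{-1/(1+\varsigma)}$ for all $n$. For $n=\lceil(K/t)^{1+\varsigma}\rceil$ we have $t>t_n$, so $F(t)\leq nt=O(t^{-\varsigma})$.

By \eqref{eqmain} and \eqref{oneovern}, $\I_n$ and $\Delta_n$ agree up to a factor $O(\ln^2n)$, and $\beta\leq1$. Now \eqref{eqbeta} follows from \eqref{fixedpoint} with $F(t)=H(\eps_t,t/B)$.\qed

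\section{Proof of Theorem~\ref{exact}}\label{proofexact}

\emph{Upper bounds.} Let $g_{b,\eps}$ equal $h_b$ on $\{\rho_b>\eps\}$ and $*$ elsewhere, and put $\G_k:=\{g_{b,\eps}:b\in\Cl,\ V(\eps)\leq k\}$. If $\G_k$ shatters a finite set, only finitely many values of $\eps$ are involved, and the set is $\eps$-shattered for the least of them. So $\G_k$ has VC dimension at most $k$, and Lemma~\ref{oig} gives \eqref{oracle}. Taking $\eps=\eps_t$ with $t\downarrow\Psi_n$ gives $\I_n\leq2818\Psi_n$ for every $B$.

\emph{Lower bound.} Let $V^i$ and $\Psi_n^i$ refer to the $i$-th anchored subclass. Let $t\in(0,1)$, and suppose that this subclass $\eps_t$-shatters $m\geq1$ points. We apply Lemma~\ref{assouad} as follows.
\begin{itemize}
\item If $B=\infty$, let the $E_j$ be sufficiently small neighbourhoods of the points. Take $\eps=\eps_t$ and put $c_0:=1$.
\item If $B<\infty$ and $\gamma\geq d$, let $E_j\subset\X$ be a cube of side $\eps_t/(2\sqrt d)$ containing the $j$-th point, and take $\eps=\eps_t/2$. Since $\eps_t\leq1$, each $E_j$ has measure at least $(2\sqrt d)^{-d}t/C$.
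\end{itemize}
In both cases the hypotheses of the lemma hold with
\begin{equation}\label{czero}
\min\{C\eps^\gamma,Bv\}\geq c_0t .
\end{equation}
For $t<\min\{\Psi^i_n,1\}$ we may take $m=V^i(\eps_t)>nt$. Hence $\I_n\geq\frac{c_0}{16}\min\{\Psi_n^i,1\}$ for every $i$.

If $\Cl$ $\eps$-shatters $m$ points, one anchored subclass realizes at least $2^m/(2L)$ of the labellings with margin greater than $\eps$. By \ref{F3}, either $V^i(\eps)>m/4$ for this subclass, or $m\leq8\ln(2L)$. Therefore
\begin{equation}\label{union}
V(\eps)\leq4\max_iV^i(\eps)+8\ln(2L).
\end{equation}
It follows that $\Psi_n\leq4\max_i\Psi_n^i+8\ln(2L)/n$, which gives the lower bound.\qed

\section{Proof of Theorem~\ref{noise}}

Noiseless labels satisfy \eqref{tsy}. So $\J_n\geq\I_n$ and $\beta_q\leq\beta$. If $\beta\leq1/2$, the minimum in \eqref{eqnoise} equals $\beta$. By \eqref{eqbeta},
\[
\frac{(q+1)\beta}{q+2\beta}=\frac{q+1}{q+2+q\sigma}=\frac1{2-\vartheta+\vartheta\sigma},\qquad\text{where}\quad\vartheta:=\frac q{q+1}.
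\]

\emph{Upper bound on the risk.} For $\sigma<1$ the last exponent has the form known from \cite{MT,Tsy04}. The bracketing assumption made there is not available, because \ref{C3} controls the mass near the true boundary only. Instead we minimize the empirical risk over chains of classifiers whose links are short on the sample. For earlier estimators built on chained nets, see \cite{Aud}.

Fix $\varsigma>\sigma$ with $\varsigma\neq1$. Constants below depend neither on $n$ nor on $(b,\mu,\eta)$. By \eqref{approx}, there are sets $\G_j$, $j\geq0$, with $\ln|\G_j|\leq K2^{j\varsigma}$, such that every admissible pair has $g_j^*\in\G_j$ with $\mu(g_j^*\neq h_b)\leq2^{-j}$. Put
\[
e_n:=\max\big\{n^{-\frac1{1+\varsigma}},\,n^{-\frac1{2-\vartheta+\vartheta\varsigma}}\big\},\quad
I:=\lfloor\log_2e_n^{-\vartheta}\rfloor,\quad J:=\lfloor\log_2n^{\frac1{1+\varsigma}}\rfloor,\quad a_j:=2^{j\varsigma}/n .
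\]
Then $I\leq J$, and $a_j\leq2^{-j}$ for $j\leq J$.

Let $P$ be the law of one observation, $P_n$ the empirical measure, and $\ell_g(x,y):=\one_{g(x)\neq y}$. For $|f|\leq1$, Bernstein's inequality gives $|P_nf-Pf|\leq\sqrt{2uPf^2/n}+2u/n$ with probability at least $1-2e^{-u}$. For $I\leq j\leq J$ we use this with $u=(2K+1)2^{j\varsigma}$ and
\[
f=\one_{g\neq g'}\quad\text{or}\quad f=\ell_g-\ell_{g'},\qquad\text{where}\quad g\in\G_j,\quad g'\in\G_{j-1}\cup\{h_b\},
\]
and $\G_{-1}:=\emptyset$. Outside an event of probability at most $8\sum_{j\geq I}e^{-2^{j\varsigma}}=O(1/n)$, all these functions satisfy
\begin{equation}\label{bern}
|P_nf-Pf|\leq K_2\Big(\sqrt{\mu(g\neq g')\,a_j}+a_j\Big),
\end{equation}
where $K_2$ depends only on $K$.

Call $(g_I,\dots,g_J)\in\G_I\times\dots\times\G_J$ \emph{feasible} if $P_n(g_j\neq g_{j-1})\leq3(1+K_2)2^{-j}$ for $I<j\leq J$. The algorithm picks a feasible chain minimizing $P_n\ell_{g_J}$ and returns $\hat g:=g_J$. If there is no feasible chain, it returns $0$.

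Assume \eqref{bern}. The chain $(g_j^*)$ is feasible, because $\mu(g_j^*\neq g_{j-1}^*)\leq3\cdot2^{-j}$. Hence
\[
P_n(\ell_{\hat g}-\ell_{h_b})\leq P_n(\ell_{g_J^*}-\ell_{h_b})\lesssim2^{-J}.
\]
By \eqref{bern} and feasibility, the selected chain has $\mu(g_j\neq g_{j-1})\lesssim2^{-j}$. Therefore $\mu(g_I\neq h_b)\lesssim\mu(\hat g\neq h_b)+2^{-I}$. Write $\ell_{\hat g}-\ell_{h_b}=(\ell_{g_I}-\ell_{h_b})+\sum_{j>I}(\ell_{g_j}-\ell_{g_{j-1}})$ and apply \eqref{bern} to each term. This gives
\[
\mathcal E(\hat g)=P(\ell_{\hat g}-\ell_{h_b})\lesssim2^{-J}+\sum_{j=I}^J\sqrt{2^{-j}a_j}+\sqrt{\mu(\hat g\neq h_b)\,a_I}.
\]
We have $2^{-J}\lesssim e_n$, $2^{-I}\lesssim e_n^\vartheta$ and $a_I\leq e_n^{2-\vartheta}$. So the first and last terms of the sum are $O(e_n)$. The sum is geometric with ratio different from one, and is therefore $O(e_n)$ too.

By \eqref{tsy}, $\mathcal E(g)\geq u(\mu(g\neq h_b)-C'u^q)$ for all $u>0$, whence $\mu(g\neq h_b)\lesssim\mathcal E(g)^\vartheta$. We obtain $\mathcal E(\hat g)\lesssim e_n+\mathcal E(\hat g)^{\vartheta/2}e_n^{1-\vartheta/2}$, and so $\mathcal E(\hat g)\lesssim e_n$. Thus $\J_n\lesssim e_n$. Letting $\varsigma\downarrow\sigma$ proves \eqref{eqnoise}.

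\emph{Equality for $B=\infty$ or $\gamma\geq d$.} By Theorem~\ref{exact} and \eqref{oneovern}, $\I_n\asymp\Psi_n$. By \eqref{fixedpoint}, the function $t\mapsto V(\eps_t)$ then has the same growth exponent $\sigma$ as $t\mapsto H(\eps_t,t/B)$. By \eqref{union}, there are an anchored subclass and a sequence $t\to0$ along which $m:=V^i(\eps_t)\geq\max\{1,t^{-\sigma+o(1)}\}$. (If $\sigma=0$, take a subclass with two elements.) For $n:=\lceil mt^{-(q+2)/q}\rceil$, Lemma~\ref{assouad} and \eqref{czero} give $\J_n\gtrsim t^{(q+1)/q}$. Hence $\beta_q\leq(q+1)/(q+2+q\sigma)$.\qed

\section{Proof of Corollary~\ref{coro}}

We begin with two reductions common to all four classes. Constants may depend on everything except $n$ and the small parameter $\eps$.

\emph{Upper bounds.} By \eqref{vertical} and \ref{C4}, $\mu(\rho_b\leq\eps)\leq2B(1+R)\eps^\alpha$. Together with \ref{C3} this gives
\begin{equation}\label{barmargin}
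\mu(\rho_b\leq\eps)\lesssim\eps^{\bar\gamma}.
\end{equation}
It suffices to prove
\begin{equation}\label{goal}
\I_n\lesssim\eps^{\bar\gamma}+\eps^{-p}/n\quad\text{for }\eps\in(0,1].
\end{equation}
Indeed, the choice $\eps=n^{-1/(\bar\gamma+p)}$ then bounds $\I_n$, and Theorem~\ref{noise} bounds $\J_n$. By \eqref{oracle} and \eqref{barmargin}, inequality \eqref{goal} holds whenever $V(\eps)\lesssim\eps^{-p}$.

\emph{Lower bounds.} Fix a continuous, compactly supported $\varphi:\R^D\to[0,1]$ with $\varphi(0)=1$. Let $\varphi_j:=\varphi((\cdot-z_j)/w)$, $j\leq m$, have disjoint supports in $(0,1)^D$. Suppose that all functions $b_\theta:=b_0+a\sum_j(1-\theta_j)\varphi_j$ lie in the class.

These functions agree at $z=0$. So one of the two corners of $\X$ above $z=0$ has vertical distance at least $1/2$ from all their graphs, and the family is anchored by \eqref{vertical}. On
\[
E_j:=\{x:\ \varphi_j(z)\geq1/2,\ \ a/6\leq x_d-b_0(z)\leq a/3\}
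\]
we have $h_{b_\theta}=\theta_j$ and $|x_d-b_\theta(z)|\geq a/6$. By \eqref{vertical}, Lemma~\ref{assouad} applies with a margin of order $a^{1/\alpha}$ and with $v\asymp amw^D$. In particular,
\[
\I_n\gtrsim\min\{a^{\gamma/\alpha},\ amw^D,\ m/n\}.
\]
For a full grid, where $m\asymp w^{-D}$, this recovers the main theorem of \cite{GP} up to constants, now with $C$ and $B$ fixed.

For each class and each small $\eps$ we will find such a family with
\begin{equation}\label{family}
a=c\,\eps^\alpha,\qquad m\asymp\eps^{-p},\qquad amw^D\gtrsim\eps^{\bar\gamma},
\end{equation}
where $c>0$ is a small constant. Lemma~\ref{assouad} with $\eps\asymp n^{-1/(\bar\gamma+p)}$ then gives the lower bound for $\I_n$, and hence for $\J_n\geq\I_n$. With $\eps\asymp n^{-q/(\bar\gamma(q+2)+qp)}$ it gives $\J_n\gtrsim\eps^{\bar\gamma(q+1)/q}$, which is the other lower bound for $\J_n$.

The first three families below are essentially those of \cite{GP}. Unless stated otherwise, $b_0=0$ and $\varphi$ is smooth.

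\subsection{H\"older class}

Take $w=\eps$ and $m\asymp w^{-D}$. Then $b_\theta$ is bounded by $a$ and has Lipschitz constant $O(a/w)$. Its $\alpha$-H\"older constant is therefore $O(c)$, and \eqref{family} holds.

For the upper bound, let $(z,x_d)$ and $(z',x_d')$ be two points of an $\eps$-shattered set, with $x_d\leq x_d'$. Some $b$ gives them the labels $1$ and $0$ with margin greater than $\eps$. If $\norm{z-z'}_2\leq\eps$, then $(z',x_d)$ has label $1$, and so does the point $(z',x_d')$ above it. This is a contradiction. Hence $V(\eps)\leq\lceil\sqrt D/\eps\rceil^D$ for every class of continuous functions.\qed

\subsection{Barron class}

Take $w=\eps^{2/(D+2)}$ and $m\asymp w^{-D}$. Write $b_\theta=a\,u(\cdot/w)$, where $u$ is a sum of at most $m$ translates of $\varphi$ with disjoint supports. By the Cauchy--Schwarz inequality, $\int\norm{\xi}_1|\hat u(\xi)|\,d\xi\lesssim\norm{u}_{W^{D+1,2}}\lesssim\sqrt m$. So the first Fourier moment of $b_\theta$ is $O(a\sqrt m/w)=O(c)$, and \eqref{family} holds.

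For the upper bound, fix $\chi\in C_c^\infty((-\pi,\pi)^D)$ with $\chi=1$ on $[0,1]^D$. Up to normalization, the Fourier coefficients of $\chi(z)(e^{iz\cdot\xi}-1)$ are $\hat\chi(k-\xi)-\hat\chi(k)$, $k\in\mathbb Z^D$. Since $\hat\chi$ is a Schwartz function,
\[
\sum_k(1+|k|)\,|\hat\chi(k-\xi)-\hat\chi(k)|\lesssim|\xi| .
\]
Here we use the mean value theorem for $|\xi|\leq1$, and $1+|k|\leq(1+|\xi|)(1+|k-\xi|)$ for $|\xi|>1$. Consequently every $b\in\mathcal B_R$ can be written on $[0,1]^D$ as
\begin{equation}\label{series}
b(z)=\sum_kc_ke^{ik\cdot z}\quad\text{with}\quad\sum_k(1+|k|)|c_k|\lesssim1 .
\end{equation}

We use the partial colouring theorem of Lovett and Meka \cite{LM}. It states that if finitely many vectors $v_l\in\R^m$ and numbers $t_l\geq0$ satisfy $\sum_le^{-t_l^2/16}\leq m/16$, then there is $y\in[-1,1]^m$ with $|\langle y,v_l\rangle|\leq t_l\norm{v_l}_2$ for all $l$, and with $|y_j|\geq1/2$ for at least $m/2$ indices $j$.

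Let $m\geq1$ points with horizontal coordinates $z_1,\dots,z_m$ be $\eps$-shattered. Apply the theorem to the real and imaginary parts of $(e^{ik\cdot z_j})_{j\leq m}$, with $t_k:=\Lambda m^{-1/D}(1+|k|)$. We have $\sum_ke^{-t_k^2/16}\lesssim\Lambda^{-D}m$, so the hypothesis holds for a large $\Lambda=\Lambda(D)$. The constraints with $t_k\geq\sqrt m$ hold automatically, so only finitely many have to be imposed. We obtain $y$ with
\[
\norm{y}_1\geq m/4\qquad\text{and}\qquad\Big|\sum_jy_je^{ik\cdot z_j}\Big|\lesssim m^{1/2-1/D}(1+|k|)\quad\text{for all }k .
\]
By shattering and \eqref{vertical}, there are $b,b'\in\mathcal B_R$ with $y_j(b-b')(z_j)\geq2\eps|y_j|$ for all $j$. Summing over $j$ and using \eqref{series} gives $\eps m\lesssim m^{1/2-1/D}$. Hence $V(\eps)\lesssim\eps^{-2D/(D+2)}=\eps^{-p}$.\qed

\subsection{Convex-Lipschitz class}

Take $b_0(z)=c\norm{z}_2^2$, $\varphi(z)=(1-\norm{z}_2^2)_+$, $w=\eps^{1/2}$ and $m\asymp w^{-D}$. Then $b_\theta$ is the maximum of $b_0$ and the affine functions $b_0(z)+c(w^2-\norm{z-z_j}_2^2)$ with $\theta_j=0$. It is convex, and its values and Lipschitz constant are $O(c)$. So \eqref{family} holds.

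The $2^m$ functions that $\eps$-shatter $m$ points are more than $2\eps$ apart in the supremum norm. By Bronshtein's theorem \cite{Bro}, $\mathcal C_R$ can be covered by $\exp(O(\eps^{-D/2}))$ balls of radius $\eps$ in that norm. Hence $V(\eps)\lesssim\eps^{-D/2}$.\qed

\subsection{Sobolev-Lipschitz class}

Put $w:=\eps^{(\tau+\kappa)/(s\tau)}$ and $\zeta:=D-s\tau>0$. Then $w\geq\eps$, with equality if $\kappa=(s-1)\tau$. Moreover,
\begin{equation}\label{scaling}
\eps^{-p}=\eps^\kappa w^{-D}=\eps^{-\tau}w^{-\zeta}.
\end{equation}

\emph{Lower bound.} Take $m\asymp\eps^\kappa w^{-D}$ bumps of width $w$. The Lipschitz constant of $b_\theta$ is $O(a/w)=O(c)$. The $\tau$-th power of the $L^\tau$ norm of each derivative of order $s$ is $O(ma^\tau w^{\zeta})=O(c^\tau)$. Finally, $amw^D\asymp\eps^{1+\kappa}\geq\eps^{\bar\gamma}$. So \eqref{family} holds.

The same family with $\kappa=(s-1)\tau$ shows that $V(\eps)\gtrsim\eps^{-(D-(s-1)\tau)}$. Therefore \eqref{oracle} cannot give \eqref{goal} when $\gamma<1+(s-1)\tau$. We use the density bound to discard the finest scales.

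\emph{Approximation.} Let $b\in\mathcal W^{s,\tau}_R$. On each open dyadic cube of side $2^{-j}$, let $\Pi_jb$ be the $L^2$ projection of $b$ onto the polynomials of degree less than $s$. The Bramble--Hilbert lemma and the Lipschitz bound give
\[
\norm{b-\Pi_jb}_{L^\tau}\lesssim2^{-js},\qquad\norm{b-\Pi_jb}_{L^\infty}\lesssim2^{-j}.
\]
For a dyadic cube $Q$ of level $j\geq1$, let $u_Q:=(\Pi_jb-\Pi_{j-1}b)\one_Q$. This function is a polynomial on $Q$. By equivalence of norms and scaling, the sum over the cubes of level $j$ satisfies
\[
\sum_Q\norm{u_Q}_{L^\infty}^\tau\lesssim2^{jD}\norm{\Pi_jb-\Pi_{j-1}b}_{L^\tau}^\tau\lesssim2^{j\zeta}.
\]
Let $J:=\lceil\log_2(1/w)\rceil$. Keep a cube of level $j\in\{1,\dots,J\}$ if $\norm{u_Q}_{L^\infty}>\eps\,2^{-(J-j)\zeta/(2\tau)}$, and put $u:=\Pi_0b+\sum_{Q\text{ kept}}u_Q$. By \eqref{scaling}, the number of kept cubes is
\[
\lesssim\ \sum_{j\leq J}\eps^{-\tau}2^{j\zeta}2^{(J-j)\zeta/2}\ \lesssim\ \eps^{-\tau}2^{J\zeta}\ \lesssim\ \eps^{-p}.
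\]
Summing the thresholds gives $\norm{\Pi_Jb-u}_{L^\infty}\lesssim\eps$. We claim that, for a large constant $K$,
\begin{equation}\label{excess}
\int_{[0,1]^D}(|b-u|-K\eps)_+\,dz\lesssim\eps^{\bar\gamma}.
\end{equation}
If $\kappa=(s-1)\tau$, then $w=\eps$ and $\norm{b-u}_{L^\infty}\lesssim\eps$, so the integral vanishes. Otherwise $\kappa=\bar\gamma-1$, and the integral is at most
\[
\int(|b-\Pi_Jb|-\eps)_+\,dz\leq\eps^{1-\tau}\norm{b-\Pi_Jb}_{L^\tau}^\tau\lesssim\eps^{1-\tau}w^{s\tau}=\eps^{\bar\gamma}.
\]

\emph{Estimation.} Let $k\asymp\eps^{-p}$ bound the number of terms of $u$. Consider all functions $u=\sum_{i=1}^kP_i\one_{Q_i}$, where the $Q_i$ are open dyadic cubes and the $P_i$ are polynomials of degree less than $s$. Let $g_u(x):=*$ if $z\in\bigcup_i\partial Q_i$ or $x_d=u(z)$, and $g_u(x):=\one_{x_d>u(z)}$ otherwise. Up to a null set, $g_u$ and $h_b$ differ only between the graphs of $u$ and $b$. For the function $u$ constructed above, \eqref{vertical}, \eqref{barmargin} and \eqref{excess} give
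\[
\mu(g_u\neq h_b)\leq\mu(\rho_b\leq K\eps)+B\int(|b-u|-K\eps)_+\,dz\lesssim\eps^{\bar\gamma}.
\]

It remains to bound the VC dimension of the family of all $g_u$. Let $\ell$ be the dimension of the space of polynomials, and suppose that $m\geq k\ell$ points are shattered. Any two dyadic cubes are nested or disjoint, so they cut at most $2m$ different subsets out of the $m$ points. There are thus at most $\binom{2m+k}k\leq(3em/k)^k$ possibilities for the multiset of subsets cut out by $Q_1,\dots,Q_k$.

For each possibility, the vector $(u(z_j))_{j\leq m}$ ranges over a linear space of dimension at most $k\ell$. Comparing the vectors of such a space coordinatewise with fixed thresholds gives a set of labellings of VC dimension at most $k\ell$. By \ref{F3},
\[
2^m\leq(3em/k)^k\big(em/(k\ell)\big)^{k\ell},
\]
which forces $m\lesssim k$. Lemma~\ref{oig} now gives \eqref{goal}.\qed

\end{document}
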